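# A SHORT PROOF OF STRONG CONVERGENCE OF AN INERTIAL ALGORITHM FOR SPLIT NULL POINT AND COMMON FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang proved the strong convergence of an inertial, self-adaptive algorithm for a split null point problem between a Hilbert space and a uniformly convex, smooth Banach space, with fixed point constraints given by countably many multivalued demicontractive mappings. We give a short, self-contained proof of their theorem under the same hypotheses. It shows that every sufficiently late step either ends close to the solution or reduces the distance to it by a prescribed factor. It needs no preliminary proof of boundedness, no division into monotone and nonmonotone cases, and no auxiliary lemma on real sequences.

**Keywords.** Demicontractive mapping; Inertial method; Metric resolvent; Split null point; Viscosity approximation.

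## 1. Introduction

Many problems in convex optimization ask for a zero of one monotone operator whose image under a linear map is a zero of another. For maximal monotone operators $A,B$ on Hilbert spaces and a bounded linear operator $T$, this is the split null point problem
$$\text{find } x\in A^{-1}0\cap T^{-1}(B^{-1}0). \tag{1.1}$$
Byrne et al. [4] obtained strong convergence for the anchored iteration
$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)J^A_t\big(x_n-\lambda T^*(I-J^B_t)Tx_n\big), \tag{1.2}$$
where $J^A_t,J^B_t$ are the resolvents and the admissible range of $\lambda$ depends on $\|T\|$.

In 2017, Eslamian et al. [5] allowed $T$ to take values in a Banach space and added finitely many demicontractive fixed point constraints. Wang et al. [11] and Alakoya et al. [1] treated multivalued constraints with step sizes that do not involve $\|T\|$. In 2023, Zhang and Wang [13, Theorem 3.2] proved strong convergence of an inertial method for an infinite family of such constraints. Their proof bounds the iterates, derives a recursion for the squared error, and then considers two cases, using the lemmas of Xu [12] and Maingé [6].

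We know of no other proof of that theorem, but several devices shorten arguments of this kind. Saejung and Yotkaew [8] placed the case distinction inside a lemma on real sequences. A recent lemma with a similar purpose is due to Barros et al. [3, Lemma 3.1]. Aoyama and Kohsaka [2] proved a general viscosity theorem for sequences of quasi-nonexpansive mappings. The most economical device known to us (see Wang and Xu [10]) divides the residual terms by $\alpha_n$ and absorbs them into $b_n$ in a recursion of the form
$$\|x_{n+1}-p\|^2\le(1-c\alpha_n)\|x_n-p\|^2+\alpha_nb_n. \tag{1.3}$$
One then proves that $\{x_n\}$ is bounded, shows that $\limsup b_n\le0$, and applies Xu's lemma.

In this paper, we prove the theorem of Zhang and Wang by showing directly that there is $c>0$ such that, for every $\varepsilon>0$,
$$\|x_{n+1}-p\|\le\max\{\varepsilon,\ (1-c\alpha_n)\|x_n-p\|\}\quad\text{for all large } n. \tag{1.4}$$
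Since $\sum\alpha_n=\infty$, convergence follows at once. At indices where (1.4) fails, a single inequality for the unsquared error bounds the iterates, forces the residuals to zero, and gives a contradiction. The other indices need no analysis.

The division by $\alpha_n$ is borrowed from the approach (1.3), and the idea of examining indices where descent fails comes from [6, 8]. The alternative "descend or be close" is familiar from the classical analysis of subgradient methods [9]. The estimates for the individual operators are also standard. Our contribution is the arrangement in Step 3 below, which removes the boundedness argument, the recursion (1.3) and the sequence lemmas together.

## 2. Preliminaries

Throughout, $\mathscr H$ is a real Hilbert space and $E$ is a real, uniformly convex, smooth Banach space. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The duality mapping $J:E\to E^*$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. For a nonempty closed convex set $C\subset\mathscr H$, the projection $P_C$ is nonexpansive, and $p=P_Cx$ exactly when $p\in C$ and $\langle x-p,q-p\rangle\le0$ for all $q\in C$.

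Let $B:E\to2^{E^*}$ be maximal monotone, with graph $\operatorname{gra}B$. By the definition of maximal monotonicity,
$$q\in B^{-1}0\iff\langle b-q,b^*\rangle\ge0\quad\text{for all }(b,b^*)\in\operatorname{gra}B. \tag{2.1}$$
For $t>0$, the metric resolvent $Q^B_t=(I+tJ^{-1}B)^{-1}:E\to E$ satisfies, by its definition,
$$\big(Q^B_tx,\ t^{-1}J(x-Q^B_tx)\big)\in\operatorname{gra}B. \tag{2.2}$$
When $E=\mathscr H$, we have $J=I$, and the metric resolvent of an operator $A$ is the usual resolvent $J^A_t=(I+tA)^{-1}$.

Let $CB(\mathscr H)$ denote the nonempty closed bounded subsets of $\mathscr H$, with the Hausdorff metric $d_H$.

**Definition 2.1.** Let $S:\mathscr H\to CB(\mathscr H)$ and $Fix(S)=\{q:q\in Sq\}$.

(i) For $k\in[0,1)$, $S$ is *$k$-demicontractive* if $Fix(S)\ne\emptyset$ and $d_H(Sx,Sq)^2\le\|x-q\|^2+k\,d(x,Sx)^2$ for all $x\in\mathscr H$ and $q\in Fix(S)$.

(ii) $S$ satisfies the *endpoint condition* if $Sq=\{q\}$ whenever $q\in Fix(S)$.

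(iii) $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup q$, $v_n\in Sx_n$ and $x_n-v_n\to0$ imply $q\in Fix(S)$.

The next two facts are well known. We include their proofs.

**Lemma 2.2.** *Let $B:E\to2^{E^*}$ be maximal monotone.*

(i) *If $q\in B^{-1}0$ and $r=x-Q^B_tx$, then $\langle x-q,Jr\rangle\ge\|r\|^2$. In particular, $\|r\|\le\|x-q\|$.*

(ii) *If $x_n\rightharpoonup q$, $r_n=x_n-Q^B_{t_n}x_n\to0$ and $\liminf t_n>0$, then $q\in B^{-1}0$.*

*Proof.* (i) By (2.1) and (2.2), $\langle x-r-q,Jr\rangle\ge0$.

(ii) For $(b,b^*)\in\operatorname{gra}B$, monotonicity gives $\langle b-x_n+r_n,\ b^*-t_n^{-1}Jr_n\rangle\ge0$. The first entry tends weakly to $b-q$ and the second strongly to $b^*$. Thus $\langle b-q,b^*\rangle\ge0$, and (2.1) applies. □

**Lemma 2.3.** *Let $S$ be $k$-demicontractive and satisfy the endpoint condition. Then $q\in Fix(S)$ if and only if*
$$2\langle x-q,x-v\rangle\ge(1-k)\|x-v\|^2\quad\text{for all }x\in\mathscr H,\ v\in Sx. \tag{2.3}$$

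*Proof.* If $q\in Fix(S)$, then $\|v-q\|^2\le d_H(Sx,\{q\})^2\le\|x-q\|^2+k\|x-v\|^2$. Expanding $\|v-q\|^2=\|(x-q)-(x-v)\|^2$ gives (2.3). Conversely, taking $x=q$ in (2.3) gives $Sq=\{q\}$. □

## 3. Main Results

The setting is that of [13].

$(A_1)$ $T:\mathscr H\to E$ is a nonzero bounded linear operator, with adjoint $T^*$.

$(A_2)$ Each $S_i:\mathscr H\to CB(\mathscr H)$, $i\ge1$, is $k_i$-demicontractive and satisfies the endpoint condition, and $I-S_i$ is demiclosed at zero.

$(A_3)$ $A:\mathscr H\to2^{\mathscr H}$ and $B:E\to2^{E^*}$ are maximal monotone. The parameters $\phi_n,\eta_n>0$ satisfy $\liminf\phi_n>0$ and $\liminf\eta_n>0$.

$(A_4)$ $D$ is a self-adjoint linear operator on $\mathscr H$ with $\|D\|\le1$ and $\langle Dx,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$, where $\bar\gamma>0$. The map $f:\mathscr H\to\mathscr H$ is a contraction with constant $\rho\in(0,1)$, and $0<\gamma<\bar\gamma/\rho$.

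$(A_5)$ The set $\Omega=A^{-1}0\cap T^{-1}(B^{-1}0)\cap\bigcap_{i\ge1}Fix(S_i)$ is nonempty.

**Algorithm 3.1** ([13]). Choose $x_1,x_2\in\mathscr H$, $\eta\ge3$ and weights $\delta_{n,i}\in(0,1)$. For $n\ge2$, compute
$$\begin{cases}
w_n=x_n+\theta_n(x_n-x_{n-1}),\\
z_n=w_n-\lambda_nT^*Jr_n, & r_n=(I-Q^B_{\eta_n})Tw_n,\\
u_n=J^A_{\phi_n}z_n,\\
y_n=\delta_{n,0}u_n+\sum_{i=1}^n\delta_{n,i}v_{n,i}, & v_{n,i}\in S_iu_n,\\
x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nD)y_n.
\end{cases}\tag{3.1}$$
The parameters are
$$\theta_n=\min\Big\{\frac{\xi_n}{\|x_n-x_{n-1}\|},\ \frac{n-1}{n+\eta-1}\Big\},\qquad\lambda_n=\frac{\tau_ng_n}{F_n+G_n},$$
where
$$g_n=\tfrac12\|r_n\|^2,\qquad G_n=\|T^*Jr_n\|^2,\qquad F_n=\|w_n-J^A_{\phi_n}w_n\|^2.$$
If $x_n=x_{n-1}$, the first entry of the minimum is omitted. If $F_n+G_n=0$, we put $\lambda_n=0$, so that $u_n=z_n=w_n$, as in [13].

**Theorem 3.2** ([13, Theorem 3.2]). *Assume $(A_1)$–$(A_5)$ and the following conditions:*

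$(C_1)$ *$k=\sup_ik_i<1$, $\sum_{i=0}^n\delta_{n,i}=1$ for $n\ge2$, and $\liminf_n(\delta_{n,0}-k)\delta_{n,i}>0$ for each $i\ge1$;*

$(C_2)$ *$0<\alpha_n<\min\{1,\frac1{\bar\gamma},\frac1{\bar\gamma-\gamma\rho}\}$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\xi_n/\alpha_n\to0$;*

$(C_3)$ *$\liminf\tau_n>0$ and $\liminf\tau_n(4-\tau_n)>0$.*

*Then exactly one $p\in\Omega$ satisfies*
$$\langle\gamma f(p)-Dp,\ q-p\rangle\le0\quad\text{for all }q\in\Omega, \tag{3.2}$$
*and every sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to $p$.*

**Remark 3.3.** The choice of $\theta_n$ gives $\|w_n-x_n\|\le|\xi_n|$. By $(C_1)$ and $(C_3)$, each of the sequences $\tau_n$, $4-\tau_n$, $\delta_{n,0}-k$ and $\delta_{n,i}$ (with $i$ fixed) has a positive lower limit. We discard finitely many indices so that the first three are positive. In particular, $\lambda_n\ge0$.

*Proof of Theorem 3.2.* Put $\mu=\bar\gamma-\gamma\rho\in(0,1)$.

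**Step 1.** *Problem (3.2) has a unique solution $p\in\Omega$.*

This is the usual argument, as in [7]. By (2.1) and (2.3), $\Omega$ is defined by continuous affine inequalities in $q$, so it is closed and convex. For $t\in[0,1]$, the self-adjoint operator $I-tD$ lies between $0$ and $(1-t\bar\gamma)I$. Hence
$$\|I-tD\|\le1-t\bar\gamma. \tag{3.3}$$
Thus $P_\Omega(\gamma f+I-D)$ is a contraction with constant $1-\mu$. Its fixed points are exactly the solutions of (3.2) in $\Omega$, and Banach's principle applies.

**Step 2.** *The number $\Delta_n=\|w_n-p\|-\|y_n-p\|$ is nonnegative. If $w_n\rightharpoonup q$ and $\Delta_n\to0$ along a subsequence, then $y_n-w_n\to0$ along it and $q\in\Omega$.*

Lemma 2.2(i) gives $\langle w_n-p,T^*Jr_n\rangle\ge2g_n$. In particular, $G_n=0$ implies $g_n=0$, so the identity $\lambda_n(F_n+G_n)=\tau_ng_n$ holds even when $F_n+G_n=0$. Put $V_n=\sum_{i=1}^n\delta_{n,i}\|u_n-v_{n,i}\|^2$, and note that $u_n-y_n=\sum_{i=1}^n\delta_{n,i}(u_n-v_{n,i})$. The identity and the Cauchy–Schwarz inequality give, respectively,
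$$\|w_n-z_n\|^2=\lambda_n^2G_n\le\tau_n\lambda_ng_n,\qquad\|u_n-y_n\|^2\le(1-\delta_{n,0})V_n. \tag{3.4}$$
By Lemmas 2.2(i) and 2.3,
$$\begin{aligned}
2\langle w_n-p,w_n-z_n\rangle&\ge4\lambda_ng_n,\\
2\langle z_n-p,z_n-u_n\rangle&\ge2\|z_n-u_n\|^2,\\
2\langle u_n-p,u_n-y_n\rangle&\ge(1-k)V_n.
\end{aligned}$$
Apply $\|x-p\|^2-\|x'-p\|^2=2\langle x-p,x-x'\rangle-\|x-x'\|^2$ to the pairs $(w_n,z_n)$, $(z_n,u_n)$, $(u_n,y_n)$ and add. This yields
$$\|w_n-p\|^2-\|y_n-p\|^2\ge(4-\tau_n)\lambda_ng_n+\|z_n-u_n\|^2+(\delta_{n,0}-k)V_n. \tag{3.5}$$
Hence $\Delta_n\ge0$.

Now take limits along the given subsequence, on which $w_n$ is bounded. The left side of (3.5) is at most $2\Delta_n\|w_n-p\|\to0$. By Remark 3.3, $\lambda_ng_n$, $z_n-u_n$ and $V_n$ tend to zero. By (3.4), so do $w_n-z_n$ and $u_n-y_n$. Therefore $y_n-w_n\to0$, $z_n\rightharpoonup q$ and $u_n\rightharpoonup q$. We check the three constraints.

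- Since $z_n-J^A_{\phi_n}z_n\to0$, Lemma 2.2(ii) gives $q\in A^{-1}0$.
- For fixed $i$, $V_n\to0$ and $\liminf\delta_{n,i}>0$ give $u_n-v_{n,i}\to0$. Demiclosedness gives $q\in Fix(S_i)$.
- By Lemma 2.2(i), $F_n+G_n\le(1+\|T\|^4)\|w_n-p\|^2$. Hence $\tau_ng_n^2=\lambda_ng_n(F_n+G_n)\to0$, so $r_n\to0$. Since $Tw_n\rightharpoonup Tq$, Lemma 2.2(ii) gives $Tq\in B^{-1}0$.

**Step 3.** *The distances $a_n=\|x_n-p\|$ tend to zero.*

Fix $\varepsilon>0$. We claim that
$$a_{n+1}\le\max\{\varepsilon,\ (1-\tfrac\mu2\alpha_n)a_n\}\quad\text{for all large }n. \tag{3.6}$$
Suppose that the inequality fails for infinitely many $n$, and consider only those $n$. With $h=\gamma f(p)-Dp$, we have
$$x_{n+1}-p=\alpha_n\gamma\big(f(x_n)-f(p)\big)+(I-\alpha_nD)(y_n-p)+\alpha_nh.$$
Take the inner product with the unit vector $(x_{n+1}-p)/a_{n+1}$. Using (3.3) and $\|y_n-p\|\le a_n+|\xi_n|-\Delta_n$, we obtain
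$$(1-\tfrac\mu2\alpha_n)a_n<a_{n+1}\le(1-\mu\alpha_n)a_n+|\xi_n|-(1-\alpha_n\bar\gamma)\Delta_n+\alpha_n\frac{\langle h,x_{n+1}-p\rangle}{a_{n+1}}.$$
After rearranging and dividing by $\alpha_n$,
$$\frac\mu2\,a_n+(1-\alpha_n\bar\gamma)\frac{\Delta_n}{\alpha_n}<\frac{|\xi_n|}{\alpha_n}+\frac{\langle h,x_{n+1}-p\rangle}{a_{n+1}}. \tag{3.7}$$

Both terms on the left are nonnegative, and the right side is at most $\|h\|+o(1)$. So, along these indices, $x_n$ is bounded and $\Delta_n\to0$. Pass to a subsequence on which $x_n\rightharpoonup q$. Since $w_n-x_n\to0$, Step 2 gives $q\in\Omega$ and $y_n-x_n\to0$. Also $x_{n+1}-y_n=\alpha_n(\gamma f(x_n)-Dy_n)\to0$, and so $x_{n+1}-x_n\to0$. From $a_{n+1}>\varepsilon$ and (3.2), it follows that
$$\liminf a_n\ge\varepsilon,\qquad\langle h,x_{n+1}-p\rangle\to\langle h,q-p\rangle\le0.$$
The left side of (3.7) therefore has lower limit at least $\mu\varepsilon/2$. As $a_{n+1}>\varepsilon$, the right side has upper limit at most $0$. This contradiction proves (3.6).

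If the inequality in (3.6) holds for all $n\ge N$, induction gives
$$a_{n+1}\le\max\Big\{\varepsilon,\ a_N\prod_{j=N}^n(1-\tfrac\mu2\alpha_j)\Big\},\qquad n\ge N.$$
The product tends to zero because $\sum\alpha_j=\infty$. Thus $a_n\le\varepsilon$ for all large $n$. Since $\varepsilon$ was arbitrary, $x_n\to p$. □

**Remark 3.4.** The proof is simpler than the earlier arguments in the following respects.

(a) The proof in [13] and the approach (1.3) estimate the update $x_{n+1}$ at least twice: in norm to obtain boundedness, and in squared norm to obtain convergence. Here (3.7) does both jobs, and boundedness of the whole sequence is only a consequence of the theorem.

(b) There is no case distinction, either in the text or inside a quoted result. The three sequence lemmas [13, Lemmas 2.10–2.12], or their substitutes in [3, 8], are replaced by the one-line induction above.

(c) All residuals are controlled by (3.5), whereas [13] needs a second chain of estimates for $u_n-w_n$. Lemma 2.2 handles both $A$ and $B$, so Opial's property is not used.

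## 4. Numerical Example

The following example can be computed exactly. It shows that the threshold $\varepsilon$ in (3.6) cannot be omitted.

**Example 4.1.** Let $\mathscr H=E=\mathbb R$, $T=D=I$, $f\equiv1$, $\gamma=\bar\gamma=1$, $\rho=\frac12$ and $S_ix=\{0\}$, with $k_i=0$. Let $A=B$ be the maximal monotone operator with graph $\{0\}\times\mathbb R$. Take $\eta=3$, $\phi_n=\eta_n=1$, $\tau_n=2$, $\xi_n=n^{-2}$ and
$$\delta_{n,0}=\tfrac12+2^{-n-1},\qquad\delta_{n,i}=2^{-i-1}\ \ (i\ge1),\qquad\alpha_n=\frac{2+(-1)^n}{2n}.$$
The hypotheses of Theorem 3.2 hold, with $\Omega=\{0\}$ and $\mu=\frac12$. Both resolvents vanish identically, so $u_n=y_n=0$ and $x_{n+1}=\alpha_n$ for $n\ge2$, whatever the initial points.

TABLE 1. Exact iterates in Example 4.1

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $x_n$ | $3/4$ | $1/6$ | $3/8$ | $1/10$ | $1/4$ | $1/14$ |

For odd $n\ge3$, we have $a_{n+1}/a_n=\frac{n-1}{3n}<1-\frac\mu2\alpha_n$, so the step contracts. For even $n\ge4$, we have $a_{n+1}/a_n=\frac{3(n-1)}n>1$, so the error increases. At these indices (3.6) holds only because $a_{n+1}=\frac3{2n}\le\varepsilon$ for large $n$.

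## References

[1] T.O. Alakoya, L.O. Jolaoso, A. Taiwo, O.T. Mewomo, Inertial algorithm with self-adaptive step size for split common null point and common fixed point problems for multivalued mappings in Banach spaces, Optimization 71 (2022) 3041–3075.

[2] K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, Fixed Point Theory Appl. 2014 (2014) 17.

[3] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).

[4] C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, J. Nonlinear Convex Anal. 13 (2012) 759–775.

[5] M. Eslamian, G.Z. Eskandani, M. Raeisi, Split common null point and common fixed point problems between Banach spaces and Hilbert spaces, Mediterr. J. Math. 14 (2017) 119.

[6] P.E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008) 899–912.

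[7] G. Marino, H.K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 318 (2006) 43–52.

[8] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012) 742–750.

[9] N.Z. Shor, Minimization Methods for Non-Differentiable Functions, Springer, Berlin, 1985.

[10] F. Wang, H.K. Xu, Weak and strong convergence of two algorithms for the split fixed point problem, Numer. Math. Theory Methods Appl. 11 (2018) 770–781.

[11] Y. Wang, X. Fang, J. Guan, T. Kim, On split null point and common fixed point problems for multivalued demicontractive mappings, Optimization 70 (2021) 1121–1140.

[12] H.K. Xu, An iterative approach to quadratic optimization, J. Optim. Theory Appl. 116 (2003) 659–678.

[13] Y. Zhang, Y. Wang, A new inertial iterative algorithm for split null point and common fixed point problems, J. Nonlinear Funct. Anal. 2023 (2023) 36.
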